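\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lmo}{lmo}

\title{Dimension-Free Linear-Oracle Complexity of Differential Inclusions
with Maximally Monotone Operators on Compact Convex Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The catching-up algorithm for $\dot x\in F(x)-N_C(x)$ tolerates approximate
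projections. When $C$ is compact and convex, these can be computed by
maximizing linear functions over $C$. We determine, up to constant factors,
how many such maximizations are needed to approximate the solution to
accuracy $\delta$ on a fixed horizon. The worst case is taken over all
dimensions, over sets of bounded diameter, and over bounded one-sided
Lipschitz fields. The answer is $\delta^{-4}$ for Lipschitz fields,
$\delta^{-5}$ for possibly discontinuous fields that can be evaluated
outside $C$, and $\delta^{-6}$ when such fields may be evaluated only on
$C$. The catching-up algorithm with a Frank--Wolfe gap test attains the
first and third bounds, and an explicit primal--dual scheme attains the
second. The error estimate of Cao and Saoud, combined with the standard
Frank--Wolfe rate, gives $\delta^{-8}$. Our lower bounds hold for randomized
methods with unlimited field evaluations, even if only the final state is
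required. They come from convex gradient flows on polytopes whose dimension
grows as $\delta\to0$, and the first one uses a constant field.
\end{abstract}

\noindent\textbf{AMS classification.} Primary 34A60; Secondary 47H05,
65L70, 65Y20, 90C25.

\section{Introduction}\label{sec:intro}

\subsection{Some background}

The classical approximations of a monotone evolution are implicit. Each
step evaluates a resolvent~\cite{Brezis,CL} or, in Moreau's catching-up
algorithm~\cite{Moreau}, a metric projection. For a fixed convex set and a
Lipschitz field, exact projections give first-order
convergence~\cite{BS}. Most sets have no projection formula, however.
Garrido and Vilches~\cite{GV} therefore introduced a catching-up algorithm
in which each projection problem is solved only up to a tolerance. Cao and
Saoud~\cite{CS} carried this approach over to maximally monotone operators
and bounded the trajectory error in terms of the mesh size and the
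accumulated tolerances.

Once projections are computed iteratively, the cost of a simulation is the
total work of the inner solver. A standard inner solver is the Frank--Wolfe
method~\cite{FW}, which accesses the set through a \emph{linear oracle},
that is, by maximizing linear functions over it. It finds one projection to
accuracy $\delta$ in $O(\delta^{-2})$ calls, and the simplex examples
of~\cite{Jaggi,Lan} show that this order is sharp in high dimension. For
nonsmooth convex minimization to accuracy $\varepsilon$, the projected
subgradient method with Frank--Wolfe projections uses $O(\varepsilon^{-4})$
calls, while $O(\varepsilon^{-2})$ calls suffice if subgradients are
available outside the set~\cite{TJNO}. Lower bounds for linear-oracle
methods in online learning appear in~\cite{Aggarwal,WGKT}.

These complexity results concern minimizers or regret. A trajectory also
retains the effect of the constraints that it has met along the way, and we
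show that this has a precise price. We are not aware of an earlier lower
bound for trajectories in the linear-oracle model.

\subsection{The problem and the scheme}

Let $A$ be maximally monotone on $\R^n$, and let $C$ be the closure of its
domain. In~\cite{CS}, the operator is written as $A=G+N_C$, where the
regular part $G$ is monotone and is defined on $C$ only. With $F=f-G$, the
inclusion $\dot x\in f(x)-A(x)$ takes the form
\begin{equation}\label{eq:P}\tag{$P$}
\dot x(t)\in F(x(t))-N_C(x(t)),\qquad x(0)=x_0\in C.
\end{equation}
The scheme of~\cite{CS} chooses $w_k\in F(x_k)$, sets
$y_{k+1}=x_k+h_kw_k$, and accepts any $x_{k+1}\in C$ such that
\begin{equation}\label{eq:approx}
\|x_{k+1}-y_{k+1}\|^2\le d_C(y_{k+1})^2+\varepsilon_k.
\end{equation}
By \cite[Theorem~6.1]{CS}, its error is $O(\sqrt{h+E})$, where
$h=\max_kh_k$ and $E=\sum_k\varepsilon_k/h_k$. The constant depends on the
horizon, on a bound for $F$, and on its one-sided Lipschitz constant, but
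not on $n$.

To guarantee accuracy $\delta$ on a uniform mesh, this estimate asks for
about $\delta^{-2}$ steps with tolerances of order $\delta^6$. The
Frank--Wolfe bound of $O(1/\varepsilon_k)$ calls per step then gives a
total of $O(\delta^{-8})$. We ask how far this total can be reduced, by a
better analysis or by any other method. The set $C$ is assumed compact, so
that the linear oracle is defined, and all bounds are required to be
independent of the dimension.

\subsection{Main results}

Normalize the horizon, the diameter of $C$, the bound for $F$, and its
one-sided Lipschitz constant to one. Theorem~\ref{thm:main} gives the
following worst-case numbers of oracle calls. The lower bounds apply to
randomized methods, and the upper bounds are deterministic.

\begin{center}
\begin{tabular}{llll}
\toprule
Field & Calls & Optimal method & Hard example\\
\midrule
$1$-Lipschitz & $\Theta(\delta^{-4})$ & catching-up & constant load\\
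set-valued, given on $\R^n$ & $\Theta(\delta^{-5})$ & primal--dual
 & constant load and a seminorm\\
set-valued, given on $C$ only & $\Theta(\delta^{-6})$ & catching-up
 & polyhedral potential\\
\bottomrule
\end{tabular}
\end{center}

The last row is the situation of~\cite{CS}. There the exponent $8$ can be
lowered to $6$, and no method that keeps its field evaluations in $C$ can do
better. The improvement only requires stopping the inner solver on its
Frank--Wolfe gap. A gap of $h^2$ preserves the order $\sqrt h$, although the
corresponding budget $E$ does not tend to zero. The second row shows that
keeping the evaluations feasible costs a full power of $\delta$.

The first two lower bounds rest on one family of polytopes. A constant load
drives the state along $m$ consecutive faces. Each face leaves a permanent
displacement of order $m^{-3/2}$ in a hidden direction, and finding that
direction takes about $m^3$ calls. The directions are orthogonal and must be
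found separately, so accuracy $1/m$ costs $m^4$ calls. A nonsmooth potential
can act as a lever that produces the same displacements from finer features
of the set, and this raises the cost to $m^5$. The third lower bound uses a
simplex indexed by a binary tree. Each level of the tree stays invisible
until many vertices below the previous level have been collected.

Several tools are borrowed. The gap test is the one used in conditional
gradient sliding~\cite{LZ}, and the telescoping argument in
Theorem~\ref{thm:catch}(ii) follows the analysis of implicit schemes
in~\cite{NSV}. Multiplier iterations with one linear maximization per step
are known in static optimization~\cite{AN}. Comparison with a time average
of the solution is in the spirit of Kuznetsov~\cite{Kuz}. Maxima of
functions with decreasing offsets go back to Nemirovski~\cite{Nem}, and
reductions to guessing a binary word are used in~\cite{BGP}.

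Section~\ref{sec:prelim} recalls what we need about solutions and about the
Frank--Wolfe method. Section~\ref{sec:setting} defines the model and states
the main theorem. The upper bounds are proved in Section~\ref{sec:upper},
and the lower bounds in Sections~\ref{sec:known} and~\ref{sec:feasible}.
Section~\ref{sec:conc} lists some remaining questions.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\overline B$ for the closed Euclidean unit ball, $\co$ for the
convex hull, and $\partial\psi$ for the subdifferential of a convex function
$\psi$. For a closed convex set $C$, the distance and the projection are
denoted by $d_C$ and $\proj_C$, and
\[
N_C(x)=\{\eta:\ip{\eta}{z-x}\le0\text{ for all }z\in C\},\qquad x\in C.
\]
A set-valued map $F$ is \emph{one-sided Lipschitz} with constant $\ell$ if
\[
\ip{w-w'}{z-z'}\le\ell\|z-z'\|^2
\qquad\text{whenever }w\in F(z),\ w'\in F(z').
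\]
This holds for $F=f-G$ when $f$ is $\ell$-Lipschitz and $G$ is monotone.

We use the following known fact; see
\cite[Theorem~5.4 and Lemma~5.7]{CS}. Let $C$ be compact and convex, and let
$F$ be upper semicontinuous and one-sided Lipschitz on $C$, with nonempty
compact convex values. Then \eqref{eq:P} has exactly one absolutely
continuous solution $x$ on each interval $[0,T]$, and there are bounded
measurable functions $w,\eta$ with
\begin{equation}\label{eq:sol}
\dot x=w-\eta,\qquad w\in F(x),\qquad \eta\in N_C(x)\qquad\text{a.e.}
\end{equation}
The function $s\mapsto\ip{\eta(t)}{x(s)}$ is maximal at $s=t$. Hence
$\ip{\eta}{\dot x}=0$ almost everywhere, and
\begin{equation}\label{eq:orth}
\|\dot x\|^2+\|\eta\|^2=\|w\|^2\qquad\text{a.e.}
\end{equation}

A \emph{linear oracle} for $C$ is any map $\lmo:\R^n\to C$ such that
$\lmo(\lambda)$ maximizes $\ip{\lambda}{\cdot}$ over $C$. The next lemma is
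the usual bound on the Frank--Wolfe gap~\cite{Jaggi}, in the form needed
below.

\begin{lemma}[Frank--Wolfe correction]\label{lem:FW}
Let $C$ be compact and convex, with diameter at most $1$. Let $z_0\in C$,
$\|y-z_0\|\le1$, and $\gamma>0$. For $j=0,1,\dots$, compute
\[
v_j=\lmo(y-z_j),\qquad g_j=\ip{y-z_j}{v_j-z_j}.
\]
Return $z_j$ if $g_j\le\gamma$, and otherwise set
$z_{j+1}=z_j+g_j(v_j-z_j)$. After at most $2\lceil2/\gamma\rceil$ oracle
calls, this procedure returns a point $z=\mathrm{FW}(y,z_0,\gamma)\in C$
such that
\begin{equation}\label{eq:gap}
\ip{y-z}{v-z}\le\gamma\qquad\text{for all }v\in C.
\end{equation}
Moreover, $\|z-y\|^2\le d_C(y)^2+2\gamma$.
\end{lemma}

\begin{proof}
Put $p_j=\frac12\|z_j-y\|^2-\frac12d_C(y)^2$. If $z_j\in C$ and
$\|y-z_j\|\le1$, then $0\le g_j\le1$. Thus $z_{j+1}\in C$, and expanding the
square gives $p_{j+1}\le p_j-g_j^2/2$. By induction, these statements hold
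at every iteration. Convexity gives $0\le p_j\le g_j$, which proves the last
assertion. It also gives $p_{j+1}\le p_j-p_j^2/2$, so that $p_j\le2/j$.

Let $L=\lceil2/\gamma\rceil$. If $g_j>\gamma$ for all $j<2L$, then
$p_L\le\gamma$ and $p_{2L}<\gamma-L\gamma^2/2\le0$, a contradiction.
Finally, \eqref{eq:gap} restates the stopping test.
\end{proof}

\section{Problem setting and framework}\label{sec:setting}

We now specify the problems and the methods to be compared. The horizon is
$[0,1]$.

\paragraph{Standing assumptions}
The field $F$ is defined on a set $\Omega$, which is either $C$ or $\R^n$.
\begin{enumerate}[label=(A\arabic*),nosep]
\item The set $C\subset\R^n$ is compact and convex, with nonempty interior
and diameter at most $1$.
\item On $\Omega$, the map $F$ is upper semicontinuous and one-sided
Lipschitz with constant $1$. Its values are nonempty compact convex subsets
of $\overline B$.
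\end{enumerate}

\begin{definition}[Instances and methods]
An \emph{instance} consists of data $(n,C,F,x_0)$ satisfying (A1)--(A2),
a linear oracle for $C$, and a selection of $F$. A \emph{deterministic
method} receives $n$ and $x_0$. It adaptively calls the linear oracle and
evaluates the selection, finitely many times, and then returns a continuous
curve $X:[0,1]\to\R^n$. Only calls to the linear oracle are counted.
A \emph{randomized method} is a deterministic method that depends measurably
on a random seed. A method is \emph{feasible} if, for every instance and
every seed, it evaluates the field only at points of $C$.
\end{definition}

We consider three settings.
\begin{enumerate}[label=(S\arabic*),nosep]
\item $\Omega=\R^n$, and $F$ is single-valued and $1$-Lipschitz. All methods
are allowed.
\item $\Omega=\R^n$. All methods are allowed.
\item $\Omega=C$. Methods must be feasible.
\end{enumerate}
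For $j=1,2,3$, define the minimax error
\[
\mathcal R_j(Q)=\inf_{\text{methods}}\ \sup_{\text{instances}}\
\E\,\|X-x\|_{L^\infty(0,1)}.
\]
Here the infimum runs over the randomized methods of setting (S$j$) that
make at most $Q$ oracle calls, and the supremum includes all dimensions.

\begin{theorem}[Linear-oracle complexity]\label{thm:main}
There are absolute constants $c,c'>0$ such that, for every integer $Q\ge1$,
\[
c\,Q^{-1/(3+j)}\le\mathcal R_j(Q)\le c'\,Q^{-1/(3+j)},\qquad j=1,2,3.
\]
The upper bounds are attained by deterministic methods. The lower bounds
hold already for the error at $t=1$, on instances where $C$ is a polytope
and $-F$ is the subdifferential of a convex Lipschitz function.
\end{theorem}

The proof is completed at the end of Section~\ref{sec:feasible}. We first
record two reductions.

\begin{remark}[Scaling and averaging]\label{rem:reduce}
Suppose that (A1)--(A2) hold, except that the diameter of $C$ and the norm
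of $F$ are only bounded by some $a\ge1$. Then the set $C/a$ and the field
$z\mapsto F(az)/a$ satisfy (A1)--(A2), and the solution becomes $x/a$.

Suppose next that every admissible deterministic method has average error at
least $\delta$ over a fixed finite family of instances. Averaging over the
seed shows that every admissible randomized method has expected error at
least $\delta$ on some member of the family.
\end{remark}

\begin{lemma}[Points available to a feasible method]\label{lem:hull}
In setting \textup{(S3)}, a feasible method evaluates the field only in the
convex hull of $x_0$ and the oracle answers received so far.
\end{lemma}

\begin{proof}
Fix an instance and a seed. Suppose that some evaluation point lies outside
the current hull $P$, and let $z$ be the first one. Choose $0<r<d_P(z)$ and
put $C'=C\cap(P+r\overline B)$. This set satisfies (A1), and the restriction
of $F$ to it satisfies (A2). All earlier evaluation points lie in $C'$, and
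all earlier oracle answers are valid for $C'$. There is therefore an
instance with set $C'$ on which the method runs identically up to the
evaluation at $z\notin C'$. This contradicts feasibility.
\end{proof}

\section{Error estimates for two schemes}\label{sec:upper}

Throughout this section, (A1)--(A2) hold and $x,w,\eta$ are as
in~\eqref{eq:sol}. By~\eqref{eq:orth}, the vectors $\dot x$, $w$, and $\eta$
have norm at most $1$. We put $t_k=kh$ and denote by $X$ the piecewise
affine interpolant of the nodes $x_k$.

\subsection{The catching-up scheme with a gap test}

\begin{algorithm}[H]
\caption{Catching-up with Frank--Wolfe corrections}\label{alg:catch}
\begin{algorithmic}[1]
\Require $x_0\in C$; an integer $J\ge1$ and $h=1/J$; a tolerance
$\gamma\in(0,1]$.
\For{$k=0,\dots,J-1$}
\State Evaluate $w_k\in F(x_k)$
\State $x_{k+1}\gets\mathrm{FW}(x_k+hw_k,\,x_k,\,\gamma)$
\EndFor
\end{algorithmic}
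\end{algorithm}

By Lemma~\ref{lem:FW}, this is a feasible method and a special case
of~\eqref{eq:approx}, with $\varepsilon_k=2\gamma$ and $E=2\gamma/h^2$.
The following estimates use the stronger property~\eqref{eq:gap}.

\begin{theorem}[Trajectory error under the gap test]\label{thm:catch}
Algorithm~\ref{alg:catch} has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item With $\gamma=h^2$, it makes at most $4J^3$ oracle calls, and
$\|X-x\|_{L^\infty(0,1)}\le41/\sqrt J$.
\item If $F$ is single-valued and $1$-Lipschitz on $C$ and $\gamma=h^3$, it
makes at most $4J^4$ oracle calls, and
$\|X-x\|_{L^\infty(0,1)}\le41/J$.
\end{enumerate}
\end{theorem}

\begin{proof}
The call counts follow from Lemma~\ref{lem:FW}. Both error bounds come from
one energy inequality.

\textbf{Step 1}. \emph{The energy inequality.}
Put $u_k=(x_{k+1}-x_k)/h$ and $\eta_k=w_k-u_k$. Then \eqref{eq:gap} reads
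\begin{equation}\label{eq:dnormal}
\ip{\eta_k}{v-x_{k+1}}\le\gamma/h\qquad\text{for all }v\in C.
\end{equation}
The choice $v=x_k$ shows that
\[
s_k:=\ip{\eta_k}{u_k}+\gamma/h^2\ge0.
\]
Since $\gamma\le h^2$, we also have $s_k\le\|u_k\|-\|u_k\|^2+1$. Hence
$\|u_k\|\le2$ and $s_k\le5/4$.

Let $e=X-x$. For almost every $t\in(t_k,t_{k+1})$,
\[
\tfrac12\tfrac{d}{dt}\|e\|^2
=\ip{w_k-w}{e}+\ip{\eta}{e}+\ip{\eta_k}{x-x_{k+1}}
+(t_{k+1}-t)\ip{\eta_k}{u_k}.
\]
The second term is nonpositive because $X(t)\in C$. Using
\eqref{eq:dnormal} for the third term, we obtain
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{d}{dt}\|e\|^2\le\ip{w_k-w}{e}+\gamma/h+hs_k.
\end{equation}

\textbf{Step 2}. \emph{One-sided Lipschitz fields.}
Since $\|X-x_k\|\le2h$, assumption (A2) gives
\[
\ip{w_k-w}{e}\le\|x_k-x\|^2+4h\le2\|e\|^2+12h.
\]
Thus $\frac{d}{dt}\|e\|^2\le4\|e\|^2+30h$. Gr\"onwall's inequality yields
$\|e\|^2\le30\exp(4)h\le41^2h$, which is~(i).

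\textbf{Step 3}. \emph{Lipschitz fields.}
Now $\gamma=h^3$, and
\[
\ip{w_k-w}{e}\le(\|e\|+2h)\|e\|\le2\|e\|^2+h^2.
\]
For $k\ge1$, apply \eqref{eq:dnormal} at the index $k-1$ with $v=x_{k+1}$.
This gives $\ip{\eta_{k-1}}{u_k}\le h$. As $\|w_k-w_{k-1}\|\le2h$, it
follows that
\begin{align*}
s_k&\le\ip{\eta_k-\eta_{k-1}}{u_k}+2h\\
&=\ip{w_k-w_{k-1}}{u_k}-\ip{u_k-u_{k-1}}{u_k}+2h\\
&\le6h+\tfrac12\bigl(\|u_{k-1}\|^2-\|u_k\|^2\bigr).
\end{align*}
Summation gives $\sum_{k<J}s_k\le5/4+6+2\le10$. By \eqref{eq:energy} and
Gr\"onwall's inequality,
\[
\|e\|^2\le2\exp(4)\Bigl(2h^2+h^2\sum_{k<J}s_k\Bigr)
\le24\exp(4)h^2\le41^2h^2.\qedhere
\]
\end{proof}

\subsection{A primal--dual scheme}

When $F$ is available outside $C$, the projection can be dropped. The next
scheme keeps an estimate $\lambda_k$ of the reaction $\eta$ and corrects it
with one oracle call per step.

\begin{algorithm}[H]
\caption{Explicit primal--dual scheme}\label{alg:pd}
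\begin{algorithmic}[1]
\Require $x_0\in C$; an integer $J\ge1$ and $h=J^{-5}$; $\lambda_0=0$.
\For{$k=0,\dots,J^5-1$}
\State If $J^3$ divides $k$, evaluate $w_k\in F(x_k)$; otherwise
$w_k\gets w_{k-1}$
\State $v_k\gets\lmo(\lambda_k)$
\State $x_{k+1}\gets x_k+h(w_k-\lambda_k)$
\State $\lambda_{k+1}\gets
\proj_{\overline B}\bigl(\lambda_k+J^{-2}(x_k-v_k)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The reaction $\eta$ is only measurable, so we compare $\lambda_k$ with a
time average of it. Consider the solution on $[0,2]$ and fix
$\sigma\in(0,1]$. For $t\in[0,1]$, put
\[
\bar x(t)=\frac1\sigma\int_t^{t+\sigma}x(s)\,ds,\qquad
V(t)=\frac1\sigma\int_t^{t+\sigma}\|x(s)-\bar x(t)\|^2\,ds,
\]
and define $\bar w$ and $\bar\eta$ in the same way as $\bar x$. Averaging
perturbs both the one-sided Lipschitz inequality and the normal cone
inequality. The two perturbations add up to a time derivative.

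\begin{lemma}[Averaged inequality]\label{lem:avg}
For all $t\in[0,1]$, $z\in\Omega$, $u\in F(z)$, and $v\in C$,
\[
\ip{u-\bar w}{z-\bar x}+\ip{\bar\eta}{v-\bar x}+\tfrac12\dot V
\le\|z-\bar x\|^2+V.
\]
\end{lemma}

\begin{proof}
For almost every $s$, (A2) and \eqref{eq:sol} give
\[
\ip{u-w(s)}{z-x(s)}+\ip{\eta(s)}{v-x(s)}\le\|z-x(s)\|^2.
\]
Average over $s\in[t,t+\sigma]$. The right-hand side becomes
$\|z-\bar x\|^2+V$, and the left-hand side becomes
\[
\ip{u-\bar w}{z-\bar x}+\ip{\bar\eta}{v-\bar x}
+\frac1\sigma\int_t^{t+\sigma}\ip{\dot x(s)}{x(s)-\bar x(t)}\,ds.
\]
Differentiating
$V(t)=\sigma^{-1}\int_t^{t+\sigma}\|x(s)\|^2ds-\|\bar x(t)\|^2$ shows that
the last term equals $\dot V/2$.
\end{proof}

\begin{theorem}[Trajectory error of the primal--dual scheme]\label{thm:pd}
Let $\Omega=\R^n$. Algorithm~\ref{alg:pd} makes $J^5$ oracle calls and $J^2$
field evaluations, and $\|X-x\|_{L^\infty(0,1)}\le35/J$. In particular, all
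its evaluation points lie within distance $35/J$ of $C$.
\end{theorem}

\begin{proof}
Take $\sigma=1/J$, so that $h=\sigma^5$.

\textbf{Step 1}. \emph{Elementary bounds.}
The curve $X$ is $2$-Lipschitz, so $\|x_k-x_0\|\le2$ and
$\|x_k-v_k\|\le3$. Let $\tilde x_k$ be the node at which $w_k$ was
evaluated. For $t\in[t_k,t_{k+1})$, put
\[
\Lambda(t)=\lambda_k+\sigma^{-3}(t-t_k)(x_k-v_k).
\]
Almost everywhere on this interval,
\begin{equation}\label{eq:pdbounds}
\begin{gathered}
\|X-\tilde x_k\|\le2\sigma^2,\qquad \|X-x_k\|\le2\sigma^2,\qquad
\|\Lambda-\lambda_k\|\le3\sigma^2,\\
\|\Lambda-\bar\eta\|\le5,\qquad \|\dot{\bar\eta}\|\le2/\sigma.
\end{gathered}
\end{equation}
Define
\[
\mathcal E=\|X-\bar x\|^2+V+\sigma^3\|\Lambda-\bar\eta\|^2.
\]
At $t=0$, the first two terms add up to the mean of $\|x_0-x(s)\|^2$ over
$[0,\sigma]$. Hence $\mathcal E(0)\le2\sigma^2$. At each node, $\Lambda$ is
replaced by its projection onto $\overline B$. Since
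$\bar\eta\in\overline B$, the function $\mathcal E$ has no upward jumps.

\textbf{Step 2}. \emph{The energy between two nodes.}
Using $\dot{\bar x}=\bar w-\bar\eta$, we find
\[
\tfrac12\dot{\mathcal E}
=\ip{w_k-\bar w}{\tilde x_k-\bar x}+\ip{\bar\eta}{v_k-\bar x}
+\tfrac12\dot V+\ip{\lambda_k}{\bar x-v_k}+r,
\]
where
\begin{align*}
r={}&\ip{w_k-\bar w}{X-\tilde x_k}+\ip{\lambda_k-\bar\eta}{x_k-X}\\
&+\ip{\Lambda-\lambda_k}{x_k-v_k}
-\sigma^3\ip{\Lambda-\bar\eta}{\dot{\bar\eta}}.
\end{align*}
By \eqref{eq:pdbounds}, $r\le(4+4+9+10)\sigma^2=27\sigma^2$. Moreover,
$\ip{\lambda_k}{\bar x-v_k}\le0$, because $\bar x\in C$ and
$v_k=\lmo(\lambda_k)$. Lemma~\ref{lem:avg} bounds the first three terms, and
therefore
\[
\tfrac12\dot{\mathcal E}\le\|\tilde x_k-\bar x\|^2+V+27\sigma^2
\le2\mathcal E+35\sigma^2.
\]
Gr\"onwall's inequality gives
$\mathcal E\le20\exp(4)\sigma^2\le(34\sigma)^2$. Since
$\|\bar x-x\|\le\sigma$, the estimate follows.
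\end{proof}

\section{Lower bounds for a known field}\label{sec:known}

In this section the field is the same for all members of the hard family, so
evaluating it gives no information. We construct the sets, compute the
trajectories, and then bound what one oracle call can reveal.

\subsection{A family of polytopes}

Fix an integer $m\ge1$ and a weight $\kappa\in\{1,m+1\}$. Put
\[
\tau=\frac1{m+1},\qquad N=5\kappa(m+1)^3,\qquad b=(18,-6)\in\R^2,
\]
and let $y_i=(i\tau,i^2\tau^2)\in\R^2$ for $0\le i\le m+1$. We write the
points of $\R^2\times(\R^N)^m$ as $(y,p)=(y,p_1,\dots,p_m)$. Let
$\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\R^N$, and let
$D=[-1/N,1/N]^N$.

The hidden parameter is a sign array
$\omega=(\omega_1,\dots,\omega_m)\in(\{-1,1\}^N)^m$. For $1\le i\le m$, set
\[
\Delta_i=\co\{\omega_{ij}\mathbf e_j:1\le j\le N\},\qquad c_i=\omega_i/N.
\]
Then $c_i\in\Delta_i\cap D$ and $\|c_i\|^2=1/N$. Moreover,
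\begin{equation}\label{eq:ci}
\ip{c_i}{z}=\|c_i\|^2\quad(z\in\Delta_i),\qquad
|\ip{c_i}{z}|\le\|c_i\|^2\quad(z\in D).
\end{equation}
Define the slices
\[
S_0=\{0\},\qquad
S_i=\{y_i\}\times D^{i-1}\times\Delta_i\times\{0\}^{m-i}\quad(1\le i\le m),
\qquad S_{m+1}=\{y_{m+1}\}\times D^m,
\]
and the polytope
\[
P_\omega=\co(S_0\cup\dots\cup S_{m+1}).
\]
On $P_\omega$ we have $\|y\|^2\le2$ and $\|p\|^2\le1+m/N\le2$, so
$P_\omega\subset2\overline B$. Its interior is nonempty, because $D^m$ has
nonempty interior and $y_0,y_1,y_2$ are not collinear.

The next lemma describes the motion under the load $b$ when the variable $p$
has viscosity $\kappa$. The slice $S_i$ pushes the block $p_i$ from $0$ to
$c_i$. The block then stays there, although the later slices do not depend
on $\omega_i$.

\begin{lemma}[The trajectory records the signs]\label{lem:path}
There is a continuous piecewise affine curve $(y,p):[0,1]\to P_\omega$,
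starting at $0$, such that
\begin{equation}\label{eq:weighted}
(b-\dot y,\,-\kappa\dot p)\in N_{P_\omega}(y,p)\qquad\text{a.e.}
\end{equation}
It satisfies $p(t)\in D^m$ for all $t$, $\|\dot p\|\le18/(\tau\sqrt N)$
almost everywhere, and $p(1)=\omega/N$.
\end{lemma}

\begin{proof}
\textbf{Step 1}. \emph{Construction.}
Put $z_i=(y_i,c_1,\dots,c_i,0,\dots,0)\in S_i$ for $0\le i\le m$, and
$z_{m+1}=(y_{m+1},c_1,\dots,c_m)\in S_{m+1}$. Set $c_{m+1}=0$. For
$1\le i\le m+1$, define
\[
d_i=y_i-y_{i-1}=\tau\bigl(1,(2i-1)\tau\bigr),\qquad
\theta_i=\frac{\ip{b}{d_i}}{\|d_i\|^2+\kappa\|c_i\|^2}.
\]
Since $0<(2i-1)\tau<2$, we have
\[
6\tau\le\ip{b}{d_i}\le18\tau,\qquad \tau^2\le\|d_i\|^2\le5\tau^2,\qquad
\kappa\|c_i\|^2\le\tau^3/5.
\]
Hence $1/\tau\le\theta_i\le18/\tau$. For $i=1,\dots,m+1$ in turn, let the
curve travel from $z_{i-1}$ to $z_i$ with velocity
$\theta_i(z_i-z_{i-1})$. The total travel time is
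$\sum_i1/\theta_i\le(m+1)\tau=1$. Afterwards the curve rests at $z_{m+1}$.
All assertions other than \eqref{eq:weighted} are now clear. At rest,
\eqref{eq:weighted} holds because $\ip{b}{y_i}$ increases with $i$.

\textbf{Step 2}. \emph{A supporting hyperplane for each segment.}
Fix $i$, and put $\xi=(\xi_1,\xi_2)=b-\theta_id_i$ and
$\alpha=\theta_i\kappa\|c_i\|^2$. Then
\[
\xi_2\le-6,\qquad \ip{\xi}{d_i}=\alpha,\qquad 0\le\alpha\le4\tau^2.
\]
On the $i$th segment, the left-hand side of \eqref{eq:weighted} is the
gradient of the affine function
\[
L(y,p)=\ip{\xi}{y-y_{i-1}}-\theta_i\kappa\ip{c_i}{p_i},
\]
where the last term is absent if $i=m+1$. This function vanishes at
$z_{i-1}$ and at $z_i$. It therefore suffices to show that $L\le0$ on every
slice $S_k$.

Write $j=k-i+1$. The quantity $\ip{\xi}{y_k-y_{i-1}}$ is a quadratic
polynomial in $j$ with leading coefficient $\xi_2\tau^2$. It equals $0$ at
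$j=0$ and $\alpha$ at $j=1$. Consequently,
\[
\ip{\xi}{y_k-y_{i-1}}=\alpha j+\xi_2\tau^2j(j-1)
\le\alpha j-6\tau^2j(j-1).
\]
If $j\le0$, this is nonpositive, and the last term of $L$ vanishes on $S_k$.
If $j=1$, then $L=\alpha-\alpha=0$ on $S_k$, by \eqref{eq:ci}. If $j\ge2$,
then $p_i\in D$ on $S_k$, and \eqref{eq:ci} gives
\[
L\le\alpha(j+1)-6\tau^2j(j-1)
\le\tau^2\bigl(4(j+1)-6j(j-1)\bigr)\le0.\qedhere
\]
\end{proof}

\subsection{The information in one oracle call}

We equip $P_\omega$ with the following linear oracle. Given a direction
$\lambda=(\xi,\pi_1,\dots,\pi_m)$, let
$\hat\pi_l=\operatorname{sign}(\pi_l)/N\in D$, where the sign is taken
componentwise and $\operatorname{sign}0=1$. The \emph{candidates} are the
two points $0$ and $(y_{m+1},\hat\pi_1,\dots,\hat\pi_m)$, together with
\begin{equation}\label{eq:cand}
(y_i,\hat\pi_1,\dots,\hat\pi_{i-1},s\,\mathbf e_j,0,\dots,0),
\qquad 1\le i\le m,\quad 1\le j\le N,\quad s=\pm1.
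\end{equation}
Call the first two candidates \emph{genuine}, and call \eqref{eq:cand}
genuine when $s=\omega_{ij}$. The genuine candidates lie in $P_\omega$, and
they include a maximizer of $\ip{\lambda}{\cdot}$ on each slice. List all
candidates by decreasing value of $\ip{\lambda}{\cdot}$, breaking ties by a
fixed order of their labels. This list does not depend on $\omega$. The
oracle returns its first genuine entry.

\begin{lemma}[At most two signs per call on average]\label{lem:signs}
Let $\omega$ be uniformly distributed. Suppose that a deterministic
procedure has access to $\omega$ only through at most $Q\le mN/8$ calls to
this oracle, and returns $\hat p\in(\R^N)^m$. Then
\[
\E\,\|\hat p-\omega/N\|\ge\sqrt{\frac{m}{8N}}.
\]
\end{lemma}

\begin{proof}
Answer each call by scanning its list. Read a sign $\omega_{ij}$ only when a
scan reaches a candidate with indices $(i,j)$ and this sign has not been
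read before. Conditionally on all earlier readings, the new sign is uniform.
With probability $1/2$, the candidate is then genuine and the scan ends.
Hence a call reads more than $r$ new signs with probability at most
$2^{-r}$, and it reads at most two on average.

The total number of signs read thus has mean at most $2Q\le mN/4$. By
Markov's inequality, with probability at least $1/2$, at least $mN/2$ signs
remain unread. On this event, let $\omega'$ be obtained from $\omega$ by
flipping every unread sign. The map $\omega\mapsto\omega'$ leaves the whole
run unchanged, so it is an involution of the event. Finally,
\[
\|\hat p-\omega/N\|+\|\hat p-\omega'/N\|
\ge\frac{\|\omega-\omega'\|}{N}\ge2\sqrt{\frac{m}{2N}}.
\]
Averaging over the event proves the lemma.
\end{proof}

\subsection{The exponents four and five}

\begin{theorem}[Lower bounds in the first two settings]\label{thm:known}
Let $m\ge1$ be an integer. In each of the following cases, every randomized
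method with at most $Q$ oracle calls satisfies
$\E\|X(1)-x(1)\|\ge10^{-3}/m$ on some instance of the stated form.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The setting is \textup{(S1)} and $Q\le m^4/2$. The field is constant,
and $C$ is a polytope of dimension $2+5m(m+1)^3$.
\item The setting is \textup{(S2)} and $Q\le m^5/2$. The field is a constant
minus the subdifferential of a seminorm, and $C$ is a polytope of dimension
$2+10m(m+1)^4$.
\end{enumerate}
In both cases the field depends only on $m$ and may be disclosed to the
method.
\end{theorem}

\begin{proof}
We take $x_0=0$. By Remark~\ref{rem:reduce} with $a=32$, it suffices to
construct families whose diameters and fields are bounded by $32$, and on
which every deterministic method has average error at least $1/(26m)$.

\textbf{Step 1}. \emph{A constant load.}
Take $\kappa=1$, $C=P_\omega$, and $F\equiv(b,0)$. The diameter is at most
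$4$, and $\|b\|\le19$. The curve of Lemma~\ref{lem:path}
solves~\eqref{eq:P}. Since $Q\le m^4/2\le mN/8$, Lemma~\ref{lem:signs}
bounds the average error in the component $p(1)$ from below by
\[
\sqrt{\frac{m}{40(m+1)^3}}\ge\frac1{18m}.
\]

\textbf{Step 2}. \emph{A lever.}
Take $\kappa=m+1$, add a variable $q\in(\R^N)^m$, and put
\[
C=P_\omega\times\sqrt m\,D^m,\qquad
\psi(y,p,q)=9\,\Bigl\|p-\frac{q}{\sqrt m}\Bigr\|,\qquad
F=(b,0,0)-\partial\psi.
\]
The diameter of $C$ is at most $5$, and $F$ is bounded by
$19+9\sqrt2<32$. The oracle treats the two factors of $C$ separately, with a
rule independent of $\omega$ on the second factor.

Let $(y,p)$ be the curve of Lemma~\ref{lem:path}, and set
$x=(y,p,\sqrt m\,p)$. This curve lies in $C$, and along it
\[
\partial\psi(x)=\{(0,g,-g/\sqrt m):\|g\|\le9\}.
\]
The choice $g=m\dot p$ is admissible, since $N=5(m+1)^4$ gives
\[
\|m\dot p\|\le\frac{18m(m+1)}{\sqrt5\,(m+1)^2}<9.
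\]
Thus $w=(b,-m\dot p,\sqrt m\,\dot p)$ belongs to $F(x)$.
By~\eqref{eq:weighted},
\[
w-\dot x=\bigl(b-\dot y,\,-(m+1)\dot p,\,0\bigr)\in N_C(x).
\]
Hence $x$ is the solution of~\eqref{eq:P}, and $q(1)=\sqrt m\,\omega/N$.
Since $Q\le m^5/2\le mN/8$, Lemma~\ref{lem:signs} bounds the average error
in this component from below by
\[
\sqrt m\,\sqrt{\frac{m}{8N}}=\frac{m}{\sqrt{40}\,(m+1)^2}
\ge\frac1{26m}.\qedhere
\]
\end{proof}

\section{A lower bound for feasible methods}\label{sec:feasible}

We now keep the set fixed and hide the information in the field. By
Lemma~\ref{lem:hull}, a feasible method can evaluate the field only at
points assembled from the vertices that it has collected.

\subsection{A potential on a simplex}

Fix an integer $m\ge1$, and put $N=m^2$. We consider binary words of length
at most $m$, including the empty word. We write $v\preceq v'$ if $v$ is a
prefix of $v'$, and $\omega|k$ for the prefix of $\omega$ of length $k$. Let
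\[
\mathcal I=\{0,1\}^m\times\{1,\dots,2N\},\qquad
\mathcal I_v=\{(\beta,j)\in\mathcal I:v\preceq\beta\},\qquad
W_v(z)=\sum_{i\in\mathcal I_v}z_i.
\]
We give $\R^{\mathcal I}$ the inner product
\[
\ip{z}{z'}=\sum_{i\in\mathcal I}z_iz_i'
+\frac1{m^2}\sum_vW_v(z)W_v(z'),
\]
where $v$ runs over all these words. In this section, norms, normal cones,
and subdifferentials refer to this inner product. A fixed linear isometry
identifies the space with the standard $\R^n$, where $n=2^{m+1}m^2$.

Let $C$ be the simplex $\{z:z_i\ge0,\ \sum_iz_i\le1\}$, and let $x_0=0$. The
nonzero vertices of $C$ have squared norm $1+(m+1)/m^2\le3$ and nonnegative
inner products. Hence $C$ has diameter at most $3$. We fix any linear oracle
that returns vertices.

For each word $v$, define
\[
\phi_v(z)=\frac1m\max_{S\subset\mathcal I_v,\ |S|=N}
\Bigl(\sum_{i\in S}z_i-W_v(z)\Bigr).
\]
Thus $-m\phi_v(z)$ is the mass that remains in $\mathcal I_v$ after its $N$
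largest coordinates have been removed. The function $\phi_v$ is convex. It
is $2$-Lipschitz, because $|\sum_{i\in S}z_i|\le m\|z\|$ and
$|W_v(z)|\le m\|z\|$. For a hidden word $\omega\in\{0,1\}^m$, put
\[
\psi_\omega=\max_{0\le k\le m}\bigl(\phi_{\omega|k}-k\epsilon\bigr),\qquad
\epsilon=\frac1{3200m^2},\qquad F_\omega=-\partial\psi_\omega.
\]
The field is evaluated through its element of least norm. Finally, let
$c_\omega\in C$ be equal to $1/(2N)$ on $\mathcal I_\omega$ and to zero
elsewhere, and put $\theta=m/(2m+3)\in[1/5,1/2]$.

\begin{lemma}[Locality and final state]\label{lem:tree}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $z\in C$ has at most $N$ nonzero coordinates in
$\mathcal I_{\omega|k}$, then $\psi_\omega$ coincides near $z$ with
$\max_{l\le k}(\phi_{\omega|l}-l\epsilon)$. This function depends only on
$\omega|k$.
\item The solution $x$ of~\eqref{eq:P} with field $F_\omega$ satisfies
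$\|x(1)-\theta c_\omega\|\le1/(40\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1}. \emph{Locality.}
Every $\phi_v$ is nonpositive on $C$, and the hypothesis of~(i) gives
$\phi_{\omega|k}(z)=0$. Hence each term with $l>k$ in the definition of
$\psi_\omega$ is strictly smaller at $z$ than the $k$th term. Continuity
proves~(i).

\textbf{Step 2}. \emph{Comparison with $\phi_\omega$.}
Let $v\preceq\omega$, and let $S\subset\mathcal I_v$ have $N$ elements.
Enlarge $S\cap\mathcal I_\omega$ to a set $S'\subset\mathcal I_\omega$ with
$N$ elements. Then
$\mathcal I_\omega\setminus S'\subset\mathcal I_v\setminus S$. This shows
that $\phi_v\le\phi_\omega$ on $C$, and so
\begin{equation}\label{eq:sandwich}
\phi_\omega-m\epsilon\le\psi_\omega\le\phi_\omega\qquad\text{on }C.
\end{equation}

\textbf{Step 3}. \emph{The trajectory.}
We have
\[
\|c_\omega\|^2=\frac1{2N}+\frac{m+1}{m^2}=\frac1{2m\theta}.
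\]
Let $z\in C$. Since $W_{\omega|k}(z)\ge W_\omega(z)$ for every $k$, we have
$\ip{c_\omega}{z}\ge\|c_\omega\|^2W_\omega(z)$. Since $\mathcal I_\omega$
has $2N$ elements, we also have $\phi_\omega(z)\ge-W_\omega(z)/(2m)$.
Therefore
\[
\phi_\omega(z)+\theta\ip{c_\omega}{z}\ge0,
\]
with equality on the segment $[0,c_\omega]$. The curve
$\zeta(t)=t\theta c_\omega$, $0\le t\le1$, consequently satisfies
\[
\ip{\dot\zeta}{\zeta-z}\le\phi_\omega(z)-\phi_\omega(\zeta),\qquad z\in C.
\]
The solution satisfies
$\ip{\dot x}{x-z}\le\psi_\omega(z)-\psi_\omega(x)$ for $z\in C$. Take $z=x$
in the first inequality and $z=\zeta$ in the second, and add them.
By~\eqref{eq:sandwich},
$\frac12\frac{d}{dt}\|x-\zeta\|^2\le m\epsilon$. Thus
$\|x(1)-\zeta(1)\|\le\sqrt{2m\epsilon}=1/(40\sqrt m)$.
\end{proof}

\subsection{The exponent six}

\begin{theorem}[Lower bound in the third setting]\label{thm:feasible}
Let $m\ge1$ be an integer. In setting \textup{(S3)}, every randomized
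feasible method with at most $Q\le m^3/8$ oracle calls satisfies
\[
\E\,\|X(1)-x(1)\|\ge\frac1{120\sqrt m}
\]
on some instance in which $C$ is a simplex of dimension $2^{m+1}m^2$ and
$-F$ is the subdifferential of a polyhedral convex function.
\end{theorem}

\begin{proof}
Let $\omega$ be uniform on $\{0,1\}^m$. By Remark~\ref{rem:reduce} with
$a=3$, it suffices to show that a deterministic feasible method has average
error at least $1/(40\sqrt m)$ on the family above. We may assume that it
makes exactly $Q$ calls.

\textbf{Step 1}. \emph{The exposed prefix.}
If the $q$th oracle answer is the vertex with index $(\beta,j)$, set
$\beta_q=\beta$. If it is the origin, let $\beta_q$ be the all-zero word.
For $0\le q\le Q$, let $K_q$ be the least $k\in\{0,\dots,m\}$ such that
\[
\#\{r\le q:\ \omega|k\preceq\beta_r\}\le N,
\]
and let $K_q=m$ if there is no such $k$. Then $0=K_0\le\dots\le K_Q$.

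By \emph{stage $q$} we mean the part of the run after the $q$th oracle
answer, up to and including the next oracle answer or the final output.
Stage $0$ begins with the run. By Lemma~\ref{lem:hull}, the evaluation
points of stage $q$ lie in the convex hull of $0$ and the first $q$ answers.
If $K_q<m$, they have at most $N$ nonzero coordinates in
$\mathcal I_{\omega|K_q}$. By Lemma~\ref{lem:tree}(i), the field values at
these points depend only on $\omega|K_q$. The same is trivially true if
$K_q=m$.

Suppose that $\omega'$ begins with $\omega|K_q$. We claim that the runs for
$\omega$ and $\omega'$ agree through stage $q$ and give the same value of
$K_q$. Arguing by induction, and using $K_{q-1}\le K_q$, we may assume that
they agree before stage $q$. They then produce the same words
$\beta_1,\dots,\beta_q$. The definition of $K_q$ inspects only prefixes of
length at most $K_q$, so it gives the same value for both runs. The field
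values in stage $q$ agree by the preceding paragraph, and the linear oracle
does not depend on $\omega$. This proves the claim.

In particular, conditionally on the exposed word $\omega|K_q$, the run
through stage $q$ is determined and the remaining letters of $\omega$ are
uniform.

\textbf{Step 2}. \emph{Each level costs $N$ calls.}
For $1\le q\le Q$, put
\[
Z_q=\#\{k:\ K_{q-1}\le k\le m,\ \omega|k\preceq\beta_q\}.
\]
Conditionally on $\omega|K_{q-1}$, the word $\beta_q$ is fixed. For
$k\ge K_{q-1}$, the relation $\omega|k\preceq\beta_q$ then has probability
at most $2^{-(k-K_{q-1})}$. Hence $\E Z_q\le2$.

Let $0\le k<K_Q$. More than $N$ indices $q$ satisfy
$\omega|k\preceq\beta_q$. For each of the first $N$ of them, the definition
of $K_{q-1}$ gives $K_{q-1}\le k$, so $k$ is counted in $Z_q$. It follows
that $NK_Q\le\sum_qZ_q$, and therefore
\[
\E K_Q\le\frac{2Q}{N}\le\frac m4.
\]

\textbf{Step 3}. \emph{The remaining uncertainty.}
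By Markov's inequality, the event $K_Q\le m/2$ has probability at least
$1/2$. On this event, let $\omega'$ be obtained from $\omega$ by flipping
the letter in position $K_Q+1$. By Step~1, this is an involution of the
event that preserves the output. The prefixes of $\omega$ and $\omega'$ of
lengths $K_Q+1,\dots,m$ are all different, so
\[
\|c_\omega-c_{\omega'}\|^2\ge\frac{2(m-K_Q)}{m^2}\ge\frac1m.
\]
The triangle inequality now gives
\[
\E\,\|X(1)-\theta c_\omega\|
\ge\frac12\cdot\frac{\theta}{2\sqrt m}\ge\frac1{20\sqrt m}.
\]
Subtracting the bound of Lemma~\ref{lem:tree}(ii) finishes the proof.
\end{proof}

\begin{remark}[The canonical regular part]
The proof uses only that an evaluation at $z$ is determined by $C$ and by
the restriction of $\psi_\omega$ to an arbitrarily small neighborhood of
$z$. For $A=\partial\psi_\omega+N_C$, the regular part $G(z)$ of~\cite{CS}
is built from limits of gradients at nearby interior points, so it has this
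property. Hence the bound also holds for methods that receive the whole set
$G(z)$ at points $z$ of the hull in Lemma~\ref{lem:hull}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, apply Theorem~\ref{thm:catch}(ii),
Theorem~\ref{thm:pd}, and Theorem~\ref{thm:catch}(i), with the largest $J$
such that $4J^4\le Q$, $J^5\le Q$, and $4J^3\le Q$, respectively. If $Q<4$,
return the constant curve $x_0$, whose error is at most $1$.

For the lower bounds, apply Theorem~\ref{thm:known}(i) with
$m=\lceil(2Q)^{1/4}\rceil$, Theorem~\ref{thm:known}(ii) with
$m=\lceil(2Q)^{1/5}\rceil$, and Theorem~\ref{thm:feasible} with
$m=\lceil2Q^{1/3}\rceil$.
\end{proof}

The lower bounds also show that the tolerances of Theorem~\ref{thm:catch}
cannot be relaxed.

\begin{corollary}[Sharp gap tolerances]
There is an absolute constant $c>0$ such that, for all $h=1/J$ and
$\gamma\in(0,1]$, the worst-case error of Algorithm~\ref{alg:catch} is at
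least $c(h\gamma)^{1/4}$ in setting \textup{(S1)} and at least
$c(h\gamma)^{1/6}$ in setting \textup{(S3)}. Thus a dimension-free error
$O(h)$ in \textup{(S1)} requires $\gamma=O(h^3)$, and a dimension-free error
$O(\sqrt h)$ in \textup{(S3)} requires $\gamma=O(h^2)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:FW}, the algorithm makes at most
$2J\lceil2/\gamma\rceil\le6/(h\gamma)$ oracle calls. Apply
Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and future research}\label{sec:conc}

For normalized problems on compact convex sets, the dimension-free cost of a
trajectory is $\delta^{-4}$, $\delta^{-5}$, or $\delta^{-6}$ linear
maximizations, according to the regularity of the field and the region where
it can be evaluated. With the gap test, the scheme of~\cite{CS} is optimal
among feasible methods, and for Lipschitz fields it is optimal among all
methods. For discontinuous fields, evaluations at distance $O(\delta)$ from
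the set save exactly one power of $\delta$.

These results do not determine the cost in a fixed dimension. The examples
of Section~\ref{sec:known} have dimension proportional to the number of
calls, whereas the dimension in Section~\ref{sec:feasible} is exponential in
$\delta^{-2}$. We do not know whether polynomial dimension suffices for the
randomized lower bound in that case. The optimal exponents for strongly
convex sets, and for sets given by a separation oracle, are also left open
here.

\end{document}
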